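# NEAR-OPTIMAL PROBABILITY-CONSTRAINED ESTIMATION OF GAUSSIAN PARAMETERS IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian vector $x$ is to be recovered from linear measurements in Gaussian noise. An estimator is judged by the $(1-\delta)$-quantile, over $x$, of its mean squared error (MSE), where $\delta\le1/2$. For every norm, given by an evaluation oracle, we construct a randomized estimator that is within an absolute constant factor of the best of all estimators. Its expected running time is polynomial in the dimensions and in $1/\delta$. For Euclidean norms the factor becomes $1+\varepsilon$, for each fixed $\varepsilon>0$ and all sufficiently small $\delta$. Given an attainable MSE level, a factor $\kappa$ costs $\delta^{-\Theta(1/\kappa)}$ norm evaluations in the worst case, for $C\le\kappa\le c\sqrt{\ln(1/\delta)}$. The main tool is a reduction to posterior sampling that applies to arbitrary priors and observation models with bounded loss.

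## 1. INTRODUCTION

Consider the real linear model

$$y=Hx+w, \tag{1}$$

where $H$ is a known $m\times n$ matrix, and $x\sim N(0,C_x)$ and $w\sim N(0,C_w)$ are independent with known positive definite covariances. Fix a norm $\|\cdot\|$ on $\mathbb R^n$. The MSE of an estimator $\hat x$ at the realization $x$ is

$$r(x)=E\{\|\hat x-x\|^2\mid x\}. \tag{2}$$

The Wiener filter minimizes the mean of $r(x)$. Minimax estimators minimize its maximum over a prescribed set [2]. Vorobyov, Eldar, Nemirovski and Gershman [1] proposed to minimize its $(1-\delta)$-quantile, which protects all but a fraction $\delta$ of the realizations. They considered linear estimators and the Euclidean norm, and replaced the probability constraint by a convex Chernoff bound. Their estimator satisfies the constraint, but comes with no bound on its distance from the optimum. We ask how closely an efficient method can approach the optimum over *all* estimators.

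The closest guarantees concern worst-case risk. Juditsky and Nemirovski [3], [4] obtain efficient estimators that are optimal up to logarithmic factors when the signal set and the unit ball of the dual norm are spectratopes. Neykov [5] treats balls of symmetric norms under direct observation and Euclidean loss. General numerical methods search for a least favorable prior [6], [7]. They require a global maximization of the risk over the parameter space. The quantile risk of [8] is a different criterion, with the quantile taken over the data.

Our results are as follows.

- For every norm and every $\delta\le1/2$, an absolute constant factor is attainable in expected time polynomial in $n$, $m$ and $1/\delta$ (Theorem 2).
- For Euclidean norms, the factor $1+\varepsilon$ is attainable once $\ln(1/\delta)\ge C\varepsilon^{-1}\ln(1/\varepsilon)$. The degree of the polynomial in $1/\delta$ depends on $\varepsilon$ (Theorem 3).
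- For norms given by an oracle, a power of $1/\delta$ is necessary, and our tradeoff between the factor and the exponent has the optimal order (Theorem 4).
- In general norms, linear estimators cannot attain a constant factor (Theorem 5).

The construction rests on Theorem 1, which needs no Gaussian assumption. As in multiplicative-weights methods [9], we repeatedly move prior mass toward realizations that are estimated badly. We use the capped weights of FilterBoost [10]; boosting has also been applied to tail risk in classification [11]. The difficulty here is that each reweighted posterior is defined only implicitly, through the risks of all earlier estimators. Straightforward nested simulation, as in [12], has quasi-polynomial cost. We attach a random weight to each sample and update it recursively, in the spirit of the nested filters of [13]. This produces exact samples from every reweighted posterior, and each round multiplies the cost by a factor that does not depend on $\delta$.

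Section 2 constructs the estimators. Section 3 proves the lower bounds and treats linear estimators. Section 4 concludes.

## 2. PROBABILISTICALLY-CONSTRAINED ESTIMATOR

### 2.1. Problem formulation

Throughout, $0<\delta\le1/2$ and $k=\ln(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $|\cdot|$ is the standard Euclidean norm. Estimators may be randomized, in which case (2) includes the expectation over their internal randomness.

Call $t$ *feasible* if some estimator, linear or not, satisfies

$$\Pr\{r(x)>t\}\le\delta. \tag{3}$$

Let $t^*$ be the infimum of the feasible values. We first take a feasible $t$ as an input, and remove this assumption at the end of Section 2.4.

In proving upper bounds we assume $C_x=I$ and $C_w=I$. This only changes $H$ and the norm. We work with real arithmetic and exact Gaussian and uniform random numbers. A *step* is one evaluation of the norm or $O((n+m)^2)$ other operations. After a single $O((n+m)^3)$ preprocessing, one step suffices to draw $y$ given $x$, or $x$ given $y$. The *cost* of an estimator is the supremum over $y$ of its expected number of steps.

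We use three standard facts. Let $\xi$ be a standard Gaussian vector.

- *Anderson's inequality* [14]. If $Z$ is centered Gaussian, then $\Pr\{\|Z-v\|\le s\}\le\Pr\{\|Z\|\le s\}$. Consequently, the moments of $\|Z\|$ increase with its covariance.
- *Concentration* [15]. If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(\xi)\le L^2$ and $\Pr\{F(\xi)>EF(\xi)+Lz\}\le e^{-z^2/2}$ for $z\ge0$.
- *Shifts.* The Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$\Pr\{\xi+h\in A\}^2\le e^{|h|^2}\Pr\{\xi\in A\}. \tag{4}$$

### 2.2. Minimizing a convex upper bound on the probability constraint

In this subsection the prior of $x$ and the law of $y$ given $x$ are arbitrary, on standard Borel spaces. We assume that we can draw $y$ given $x$, and $x$ from the posterior $P(dx\mid y)$. An action $a$ incurs a loss $\ell(a,x,y)\in[0,1]$.

We also assume a routine $D$ that turns $N$ samples into an action. Its quality is described by a bounded nonnegative comparison loss $\ell'$. We require

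$$E\,\ell\big(D(y,x_1,\dots,x_N),x_0,y\big)\le E\,\ell'(a,x_0,y) \tag{5}$$

for every $y$, every action $a$, and all i.i.d. $x_0,\dots,x_N$, whatever their common law.

In place of the exponential bound of [1], we use the expected excess of the risk over a threshold. This is the functional behind the conditional value-at-risk approximation of chance constraints [16].

**Theorem 1:** Assume (5). Let $\theta\in[0,1]$, let $\eta,\beta\in(0,1/2]$, and put $T=\lceil\eta^{-2}\ln(1/\beta)\rceil$. There is a randomized rule $\hat a$ that, for each $y$, makes at most $(20N)^T$ calls in expectation to the two samplers, $D$ and $\ell$, and has the following property. For every rule $a^*$,

$$E\big(\hat r(x)-\theta-2\eta\big)_+\le E\big(r'(x)-\theta\big)_++\beta, \tag{6}$$

where $\hat r(x)=E\{\ell(\hat a(y),x,y)\mid x\}$ and $r'(x)=E\{\ell'(a^*(y),x,y)\mid x\}$.

**Proof:** Put $\varphi(v)=v/(1+v)$. Define procedures $\mathsf S_j$, which return a pair $(x,v)$, and $\mathsf A_j$, which return an action. Every call uses fresh randomness.

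- $\mathsf S_0(y)$ draws $x$ from $P(dx\mid y)$ and returns $(x,\beta)$.
- $\mathsf A_j(y)$ calls $\mathsf S_j(y)$ independently $N$ times, and applies $D$ to $y$ and the resulting points $x_1,\dots,x_N$.
- $\mathsf S_{j+1}(y)$ repeats the following trial until it succeeds. Obtain $(x,v)$ from $\mathsf S_j(y)$, draw a new observation $y'$ given $x$, and set

$$v'=v\,\big[1+\eta\big(\ell(\mathsf A_j(y'),x,y')-\theta\big)\big]. \tag{7}$$

  With probability $\varphi(v')/(2\varphi(v))$, return $(x,v')$.

The rule $\hat a(y)$ runs $\mathsf A_j(y)$ with $j$ uniform on $\{0,\dots,T-1\}$.

*Cost.* The ratio $\varphi(v')/\varphi(v)$ lies between $1$ and $v'/v\in[1/2,3/2]$. Hence the acceptance probability lies in $[1/4,3/4]$. Let $c_j$ be the supremum over $y$ of the expected number of calls made by $\mathsf S_j(y)$. Then $c_0=1$. The trials are i.i.d., so Wald's identity gives

$$c_{j+1}\le4\big((N+1)c_j+3\big)\le20Nc_j .$$

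Thus $\hat a$ makes at most $N(20N)^{T-1}+1\le(20N)^T$ calls in expectation.

*Law of the samples.* Consider an auxiliary process with no rejection of $x$. Draw $x$ from the prior, and draw observations $y_0,y_1,\dots$ independently given $x$. Put

$$\ell_j=\ell(\mathsf A_j(y_j),x,y_j),\qquad v_0=\beta,\qquad v_{j+1}=v_j[1+\eta(\ell_j-\theta)].$$

Let $K_j(dv\mid x)$ be the conditional law of $v_j$. We claim that the output of $\mathsf S_j(y)$ has law proportional to

$$\varphi(v)\,K_j(dv\mid x)\,P(dx\mid y). \tag{8}$$

This is clear for $j=0$. Given $(x,v)$, the update (7) is exactly the transition from $v_j$ to $v_{j+1}$. The acceptance step cancels the factor $\varphi(v)$ and replaces it by $\varphi(v')$. Integrating out $v$ proves (8) for $j+1$.

*One round.* Reweight the auxiliary process by $\varphi(v_j)/E\varphi(v_j)$. Since $v_j$ and $y_j$ are independent given $x$, the reweighted law of $(x,v_j)$ given $y_j=y$ is (8). Therefore, given $y_j$, the true $x$ and the $N$ points drawn by $\mathsf A_j(y_j)$ are i.i.d. under the reweighted law. Applying (5) with $a=a^*(y_j)$ gives

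$$E\{\varphi(v_j)\ell_j\}\le E\{\varphi(v_j)\,\ell'(a^*(y_j),x,y_j)\}=E\{\varphi(v_j)r'(x)\}. \tag{9}$$

*Summation.* Let $\Phi_j=E\ln(1+v_j)$. We have

$$\ln\frac{1+v_{j+1}}{1+v_j}=\ln\big[1+\eta\varphi(v_j)(\ell_j-\theta)\big]\le\eta\varphi(v_j)(\ell_j-\theta).$$

By (9) and $0<\varphi<1$, it follows that

$$\Phi_T\le\beta+\eta T\,E(r'(x)-\theta)_+. \tag{10}$$

On the other hand, $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence

$$E\{\ln v_T\mid x\}\ge\ln\beta+\eta T(\hat r(x)-\theta)-\eta^2T\ge\eta T(\hat r(x)-\theta-2\eta).$$

Since $\ln(1+v)\ge(\ln v)_+$, Jensen's inequality gives $\Phi_T\ge\eta T\,E(\hat r(x)-\theta-2\eta)_+$. Together with (10) and $\eta T\ge1$, this proves (6). $\square$

For fixed $N$ and $\eta$, the number of calls is polynomial in $1/\beta$ and does not depend on any dimension.

**Corollary 1:** Let the prior and the observation model be arbitrary, with the two samplers available, and let $0<\eta\le1/2$. Each of the following is achieved with at most $\delta^{-C\eta^{-2}\ln(1/\eta)}$ expected calls.

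(a) Suppose that, for given $\tau>0$ and $\alpha\le1/2$, some estimator has $\Pr\{\|\hat x-x\|>\tau\mid x\}\le\alpha$ outside a set of prior probability $\delta$. Then we obtain $\Pr\{\|\hat a-x\|>2\tau\mid x\}\le2\alpha+3\eta$ outside a set of probability at most $3\delta/\eta$.

(b) Suppose that the norm is Euclidean, the prior is supported on a closed convex set of diameter at most $1$, and a given $t$ is feasible. Then we obtain MSE at most $t+4\eta$ outside a set of probability at most $3\delta/\eta$.

**Proof:** In (a), take $N=1$ and $D(y,x_1)=x_1$. Condition (5) holds by the triangle inequality with

$$\ell=\mathbf 1\{\|a-x\|>2\tau\},\qquad \ell'=2\cdot\mathbf 1\{\|a-x\|>\tau\}.$$

Set $\theta=2\alpha$.

In (b), projection allows us to restrict actions to the convex set. Let $D$ be the mean of $N=\lceil1/\eta\rceil$ samples. Then (5) holds with $\ell=\|a-x\|^2$ and $\ell'=(1+1/N)\ell$. Set $\theta=t+\eta$; the claim is trivial if this exceeds $1$.

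In both cases the assumed estimator has $E(r'-\theta)_+\le2\delta$. Apply (6) with $\beta=\delta$, and then Markov's inequality. $\square$

### 2.3. Approximate estimator for an arbitrary norm

We return to (1). Corollary 1 enlarges the exceptional set and controls only bounded losses. Two lemmas allow us to remove both defects.

Let $\hat x_W=E\{x\mid y\}$ be the Wiener filter. Put $Z=\hat x_W-x$ and $B^2=E\|Z\|^2$.

**Lemma 1:** Every feasible $t$ satisfies $t\ge cB^2$. Moreover, outside a set of prior probability at most $\delta^2/2$,

$$E\{\|Z\|^8\mid x\}\le(CkB^2)^4. \tag{11}$$

In particular, $cB^2\le t^*\le CkB^2$.

**Proof:** An estimator satisfying (3) has error at most $2\sqrt t$ with joint probability at least $\frac34(1-\delta)\ge\frac38$. The Gaussian vector $Z$ is independent of $y$, so Anderson's inequality gives $\Pr\{\|Z\|\le2\sqrt t\}\ge3/8$.

Let $L$ be the largest standard deviation of $f(Z)$ over linear functionals $f$ of dual norm one. The bound on a scalar Gaussian density then gives $L\le5\sqrt t$. Also, $\|Z\|$ is an $L$-Lipschitz function of a standard Gaussian vector. Chebyshev's inequality yields $E\|Z\|\le2\sqrt t+2L$. Thus $B^2\le(E\|Z\|)^2+L^2\le Ct$.

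Since $L\le B$, concentration gives $(E\|Z\|^q)^{1/q}\le C\sqrt q\,B$ for $q\ge1$. Take $q=24k$. By Jensen's and Markov's inequalities, (11) fails with probability at most $e^{-3k}\le\delta^2/2$. $\square$

For $0<\rho\le1$, write $U_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$.

**Lemma 2:** Let $\hat x$ be an estimator and let $j\rho^2\le1$. From one observation $y$ and $j$ runs of $\hat x$, one can compute vectors $a_1,\dots,a_j$ whose errors are i.i.d. given $x$. Each error is distributed as $\rho^{-1}$ times the error of $\hat x$ at the random parameter $\rho x+\sqrt{1-\rho^2}\,\xi$. Furthermore, if $\Pr\{x\in A\}\le\mu$, then for $\lambda>0$,

$$\Pr\{U_\rho\mathbf 1_A(x)>\lambda\}\le(\sqrt\mu/\lambda)^{1+\rho^{-2}}. \tag{12}$$

**Proof:** Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_j$. Independently draw a centered Gaussian family $(\zeta_1,\dots,\zeta_j)$ with covariance $(I_j-\rho^2\mathbf 1\mathbf 1^T)\otimes I_m$. Put

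$$y_i=\rho y+\sqrt{1-\rho^2}\,H\xi_i+\zeta_i,\qquad a_i=\rho^{-1}\big(\hat x(y_i)-\sqrt{1-\rho^2}\,\xi_i\big).$$

The vectors $\rho w+\zeta_i$ are independent and standard Gaussian. Hence $y_i$ is an observation of $x_i=\rho x+\sqrt{1-\rho^2}\,\xi_i$ in model (1), and $a_i-x=\rho^{-1}(\hat x(y_i)-x_i)$.

Nelson's hypercontractive inequality [17] states that $\|U_\rho f\|_{L^q}\le\|f\|_{L^2}$ under the standard Gaussian measure when $q=1+\rho^{-2}$. With $f=\mathbf 1_A$, Markov's inequality gives (12). $\square$

**Theorem 2:** There is an absolute constant $C_0\ge1$ with the following property. In model (1), for any norm, any feasible $t$ and any $\kappa\ge1$, one can compute an estimator at cost at most $Ck\,\delta^{-C/\kappa}$ such that

$$E\{\|\hat x-x\|^4\mid x\}\le(C_0\kappa t)^2 \tag{13}$$

outside a set of prior probability at most $\delta^2$. In particular, $\Pr\{r(x)>C_0\kappa t\}\le\delta^2$.

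**Proof:** If $k\le26\kappa$, the Wiener filter suffices by Lemma 1. Otherwise, put $\beta=\delta^{1/\kappa}\le e^{-26}$.

*A first estimator.* An estimator satisfying (3) has $\Pr\{\|\hat x-x\|>16\sqrt t\mid x\}\le1/256$ outside a set of probability at most $\delta\le\beta$. Apply Corollary 1(a) with $\beta$ in place of $\delta$ and $\eta=1/128$. At cost at most $\beta^{-C}$ we obtain $\hat x_0$ with

$$\Pr\{\|\hat x_0-x\|>32\sqrt t\mid x\}\le1/32\quad\text{for }x\notin A,$$

where $\Pr\{x\in A\}\le384\beta$.

*Higher confidence.* Let $J=\lceil4\log_2k\rceil$. For $j=1,\dots,J$, apply Lemma 2 to $\hat x_0$ with $j$ runs and $\rho_j^{-2}=16\kappa j$. Put

$$s_j=32\sqrt t/\rho_j=128\sqrt{\kappa jt},\qquad A_j=\{U_{\rho_j}\mathbf 1_A>1/32\}.$$

Since $32\sqrt{384\beta}\le\beta^{1/4}$, inequality (12) gives $\Pr\{x\in A_j\}\le\delta^{4j}$. Discard all the sets $A_j$ and the exceptional set in (11). Their total probability is at most $\delta^2$. Fix an $x$ outside them.

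At level $j$, each of the $j$ vectors is farther than $s_j$ from $x$ with probability at most $1/16$, independently of the others. We use the majority rule of [18]. Let $b_j$ be one of these vectors that lies within $2s_j$ of more than half of them, or the first vector if there is none. If more than half lie within $s_j$ of $x$, then $\|b_j-x\|\le3s_j$. With $R_j=3s_j$, this gives

$$\Pr\{\|b_j-x\|>R_j\mid x\}\le2^j16^{-j/2}=2^{-j}. \tag{14}$$

*Combining the levels.* Put $b_{J+1}=\hat x_W$ and $R_{J+1}=R_J+k\sqrt t$. Following Lepski [19], let $\hat x=b_j$ for the smallest $j\le J+1$ such that

$$\|b_j-b_i\|\le2R_i\quad\text{for all }j<i\le J+1. \tag{15}$$

Call an index $i$ good if $\|b_i-x\|\le R_i$. If $J+1$ is not good, then $\|\hat x-x\|\le2R_{J+1}+\|Z\|\le3\|Z\|$.

Otherwise, let $j^*$ be the smallest index from which all indices are good. The radii increase, so $j^*$ satisfies (15). Hence $\|\hat x-b_{j^*}\|\le2R_{j^*}$ and $\|\hat x-x\|\le3R_{j^*}$. By (14), $\Pr\{j^*=j\mid x\}\le2^{1-j}$. Therefore

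$$E\{\|\hat x-x\|^4\mid x\}\le81\sum_{j=1}^{J+1}2^{1-j}R_j^4+81\,\frac{E\{\|Z\|^8\mid x\}}{R_{J+1}^4}.$$

The sum is at most $C\kappa^2t^2$, because $2^J\ge k^4$. The last term is at most $Ct^2$ by Lemma 1. This proves (13).

The construction uses $O(J^2)$ runs of $\hat x_0$ and $O(J^3)$ further steps, which gives the stated cost. $\square$

### 2.4. Special case: Euclidean norms

Suppose that $\|v\|^2=v^TWv$ with $W$ positive definite. This includes the MSE of [1].

**Theorem 3:** In model (1), let the norm be Euclidean, let $0<\varepsilon\le1/2$, and assume $k\ge C\varepsilon^{-1}\ln(1/\varepsilon)$. For any feasible $t$, one can compute an estimator with

$$\Pr\{r(x)>(1+\varepsilon)t\}\le\delta/4$$

at cost at most $\delta^{-C\varepsilon^{-4}\ln(1/\varepsilon)}$.

**Proof:** It suffices to obtain the factor $1+9\varepsilon$. Let $z$ be the estimate of Theorem 2 with $\kappa=1$, and put $\tau^2=C_0^2t/\varepsilon$. By (13), outside a set of probability at most $\delta^2$,

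$$E\big\{\|z-x\|^2\,\mathbf 1\{\|z-x\|>\tau\}\mid x\big\}\le\varepsilon t. \tag{16}$$

We apply Theorem 1 with $(y,z)$ as the observation. This pair can be simulated given $x$, and the posterior of $x$ is unchanged. Let $\Pi_z$ be the projection onto the ball of radius $\tau$ about $z$. Take

$$\ell=\frac{\|\Pi_za-\Pi_zx\|^2}{4\tau^2},\qquad N=\lceil1/\varepsilon\rceil,\qquad D=\frac1N\sum_{i=1}^N\Pi_zx_i .$$

Then (5) holds with $\ell'=(1+1/N)\ell\le2$. Set

$$h=\frac{t}{4\tau^2}=\frac{\varepsilon}{4C_0^2},\qquad\eta=\varepsilon h,\qquad\theta=(1+\varepsilon)(1+2\varepsilon)h,\qquad\beta=\delta^2 .$$

To choose the comparison rule, take an estimator satisfying (3), with exceptional set $A$. Let $a^*$ be its transform from Lemma 2 with $j=1$ and $\rho^{-2}=1+\varepsilon$. Since $\Pi_z$ is a contraction and $\ell\le1$,

$$r'(x)\le(1+\varepsilon)\big[(1+\varepsilon)h+U_\rho\mathbf 1_A(x)\big].$$

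Thus $r'(x)\le\theta$ unless $U_\rho\mathbf 1_A(x)>\eta$. By (12),

$$E(r'(x)-\theta)_+\le2\eta^{-3}\delta^{1+\varepsilon/2}.$$

Theorem 1 and Markov's inequality now give $\hat r(x)\le\theta+3\eta$ outside a set of probability at most $3\eta^{-4}\delta^{1+\varepsilon/2}$.

The output $\hat a$ lies in the ball about $z$. With $d=(\|z-x\|-\tau)_+$, we have

$$\|\hat a-x\|^2\le\|\hat a-\Pi_zx\|^2+4\tau d+d^2\le\|\hat a-\Pi_zx\|^2+2\|z-x\|^2\,\mathbf 1\{\|z-x\|>\tau\}.$$

Together with (16), this bounds its MSE by

$$4\tau^2(\theta+3\eta)+2\varepsilon t\le(1+9\varepsilon)t$$

outside a set of probability at most $4\eta^{-4}\delta^{1+\varepsilon/2}$. This probability is at most $\delta/4$ by the assumption on $k$.

Finally, $T=O(k/\varepsilon^4)$, and each call in Theorem 1 costs $O(N)$ steps plus at most one run of the estimator of Theorem 2. $\square$

*Choice of $t$.* The value $t^*$ need not be known. For $\delta>1/16$, the Wiener filter already attains a constant factor. For $\delta\le1/16$, let $\Lambda$ be the factor in Theorem 2 or 3. Estimate $B^2$ within a factor of two by simulation. Cover the interval in Lemma 1 by a geometric grid of ratio $1+\varepsilon$.

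At every grid point $t$, feasible or not, our estimator has the stated cost and stays within $\operatorname{poly}(k/\varepsilon)B$ of $\hat x_W$. By (11) and Chebyshev's inequality, an average of $\operatorname{poly}(1/(\varepsilon\delta))$ simulated squared errors is therefore within $\varepsilon t$ of $r(x)$, except with probability $2\delta^2$ over $x$ and the simulation.

Let $p(t)$ be the probability that this average exceeds $(\Lambda+\varepsilon)t$. If $t$ is feasible, then $p(t)\le3\delta/8$. If $p(t)\le3\delta/4$, then $\Pr\{r(x)>(\Lambda+2\varepsilon)t\}\le\delta$. Estimate each $p(t)$ within $\delta/8$, and choose the smallest $t$ whose estimate is at most $\delta/2$. With probability at least $0.99$, the resulting estimator has quantile at most $(\Lambda+2\varepsilon)(1+\varepsilon)t^*$. This search is done once, and multiplies the cost by $\operatorname{poly}(1/(\varepsilon\delta))$.

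## 3. LOWER BOUNDS AND LINEAR ESTIMATORS

Both examples below have $m=n=\lceil k\rceil$, $H=C_w=I$ and $C_x=s^2I$. By concentration,

$$\Pr\{|x|^2>6s^2n\}\le\delta. \tag{17}$$

### 3.1. Number of norm evaluations

**Theorem 4:** Let $1\le\kappa\le\sqrt k/6400$. There are a model (1) and a family of norms, for each of which $t=7$ is feasible, with the following property. Suppose that an algorithm accesses the norm only by evaluations and achieves $\Pr\{r(x)>7\kappa\}\le\delta$ for every norm in the family. Then its expected number of evaluations, including any preprocessing, is at least $c\,\delta^{-c/\kappa}$ for some norm and some $y$.

**Proof:** Put $a=40\sqrt\kappa$, $b=\sqrt k/(2a)$ and $s=1/b$. Then $4a^2\le b^2\le n$ and $s\le1$. For a unit vector $u$, define

$$\|v\|_u=\max\{b|v|/\sqrt n,\ |u^Tv|\}.$$

The estimator $uu^Ty$ has squared error at most $(u^Tw)^2+b^2|x|^2/n$. By (17), $t=7$ is feasible.

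Suppose that the algorithm always makes at most $Q$ evaluations in expectation. Draw $u$ uniformly from the sphere, and run the algorithm with $x=au+s\xi$. By (4), $x$ lies in the exceptional set for $\|\cdot\|_u$ with probability at most $(\delta e^{k/4})^{1/2}\le1/10$. Three applications of Markov's inequality show that, with probability at least $3/5$, the algorithm uses at most $10Q$ evaluations and

$$\|\hat x-x\|_u^2\le70\kappa,\qquad |u^T\xi|+|\xi|/\sqrt n\le20 .$$

Since $ab/\sqrt n\le1/2$, the last bound implies $|u^Tx|-b|x|/\sqrt n\ge a-21$.

Call $v$ *revealing* if $|u^Tv|>b|v|/\sqrt n$. On the event above, the output is revealing, because

$$|u^T\hat x|-b|\hat x|/\sqrt n\ge a-21-2\sqrt{70\kappa}>0.$$

Now run the algorithm with the same $y$ and the same random seed, but answer each query $v$ by $b|v|/\sqrt n$. Let $\mathcal E$ be the event that one of the first $10Q$ queries, or the output, is revealing. The two runs agree until the first revealing query, so $\Pr\{\mathcal E\}\ge3/5$.

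If instead $y\sim N(0,(1+s^2)I)$ were independent of $u$, the second run would be independent of $u$. A fixed vector is revealing with probability at most $2e^{-b^2/2}$, by the spherical cap bound [20]. Thus $\mathcal E$ would have probability at most $2(10Q+1)e^{-b^2/2}$.

The actual $y$ differs from this one by the shift $au$. Apply (4) conditionally on $u$ and the seed, and then Jensen's inequality. This gives

$$9/25\le2(10Q+1)e^{a^2-b^2/2}\le2(10Q+1)e^{-b^2/4}.$$

Since $b^2/4=k/(25600\kappa)\ge1600$, the claim follows. $\square$

For $\kappa\le\sqrt k$ we have $k\le2\delta^{-1/\kappa}$. Hence Theorems 2 and 4 show that, given a feasible $t$, the worst-case cost of a factor $\kappa$ is $\delta^{-\Theta(1/\kappa)}$ throughout $C_0\le\kappa\le c\sqrt k$.

### 3.2. Linear estimators

The next theorem shows that this range cannot be extended in order: a factor $C\sqrt k$ requires no evaluations.

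**Theorem 5:** Let $k\ge4$.

(a) For every norm and every feasible $t$, the Wiener filter designed for the covariance $\sqrt k\,C_x$ satisfies $\Pr\{r(x)>C\sqrt k\,t\}\le\delta$.

(b) There are a model and a norm for which $t^*\le C\ln k$, while no linear estimator satisfies (3) with $t<\sqrt k/4$.

**Proof:** (a) Assume $C_x=I$ and $C_w=I$. We first show that

$$|h|^2\le k/2\ \text{ and }\ |Hh|\le1/2\quad\Longrightarrow\quad\|h\|\le4\sqrt t. \tag{18}$$

Take an estimator satisfying (3), with exceptional set $A$. Since $\delta+\delta^{1/4}<1$, inequality (4) provides a point $x$ with $x,x+h\notin A$. At each of these two parameters, the error is at most $2\sqrt t$ with probability at least $3/4$. Their observation laws have total variation distance at most $|Hh|/2\le1/4$. Hence some output is within $2\sqrt t$ of both, which proves (18).

Put $\lambda=\sqrt k$, $\Gamma=H^TH$ and $M=(I+\lambda\Gamma)^{-1}$. The error of the filter is $-Mx+\lambda MH^Tw$. The covariances of these two terms are at most $(I+\Gamma)^{-1}$ and $\lambda(I+\Gamma)^{-1}$, respectively. Since $Z$ has covariance $(I+\Gamma)^{-1}$,

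$$E\|Mx\|\le B,\qquad r(x)\le2\|Mx\|^2+2\lambda B^2 .$$

For $|v|\le1$, the vector $h=\sqrt\lambda Mv$ satisfies the hypotheses of (18). Thus $v\mapsto\|Mv\|$ is $4\sqrt{t/\lambda}$-Lipschitz. With probability at least $1-\delta$, we therefore have $\|Mx\|\le B+4\sqrt{2kt/\lambda}$. Lemma 1 completes the proof of (a).

(b) Take $s=k^{-1/4}$ and $\|v\|=\max\{|v|_\infty,s|v|\}$. By (17), $x$ belongs to the ball $\{v:s^2|v|^2\le12\}$ with probability at least $1-\delta$. Let $\hat x$ minimize $|y-v|_\infty$ over this ball, as in the polyhedral estimates of [4]. For $x$ in the ball, $|\hat x-x|_\infty\le2|w|_\infty$ and $s^2|\hat x-x|^2\le48$. Hence $t^*\le C\ln k$.

Now let $\hat x=Gy$. If all $G_{ii}\ge1/2$, then $r(x)\ge s^2E|Gw|^2\ge\sqrt k/4$ for every $x$. Otherwise, some coordinate of $(G-I)x$ is Gaussian with standard deviation at least $s/2$. A standard normal variable exceeds $\sqrt k$ in absolute value with probability greater than $e^{-k}$ when $k\ge4$. Since $r(x)\ge|(G-I)x|_\infty^2$, we get $r(x)\ge\sqrt k/4$ with probability greater than $\delta$. $\square$

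## 4. CONCLUSIONS

In the Gaussian linear model, the criterion of [1] can be optimized over all estimators, in any norm, up to an absolute constant and in expected time polynomial in the dimensions and $1/\delta$. The power of $1/\delta$ cannot be avoided for norms given by an oracle. For other priors with a posterior sampler, the same method handles bounded losses, with the slack and the larger exceptional set given in Corollary 1.

The constants and exponents in our proofs are large, and we make no claim of practical efficiency. The factor $1+\varepsilon$ is proved only for Euclidean norms and sufficiently small $\delta$. Whether it is attainable in polynomial time for every norm and every $\delta$ remains open.
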